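# Corrected second-order mixed symmetric duality over cones without second-order convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A correction of cubic order, together with a bound on the second-order variables, is introduced into a pair of non-differentiable second-order mixed symmetric dual programmes over cones. For every convex-concave kernel of class $C^3$, separable or not, the correction can be chosen so that weak duality holds, and so that strong and converse duality hold at every local solution where the relevant partial Hessian is non-singular. No second-order convexity is assumed. The correction is the least possible function of its arguments, and it cannot be omitted. Indeed, if both partial Hessians are non-singular everywhere, the uncorrected pair has weak duality for all cones and support functions only when the kernel is quadratic in each variable.

**Keywords:** mixed symmetric duality, second-order duality, convex-concave kernel, self-concordance, support function, cone constraints

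## INTRODUCTION

Dantzig et al. [1] attached a symmetric pair of first-order programmes to a convex-concave kernel. Bazaraa and Goode [2] admitted cone constraints, and Mond and Weir [3] proposed a second type of pair. Chandra et al. [4] combined the two types in a mixed model. Second-order duals originate with Mangasarian [5], who restricted the size of the additional variable, and with Mond [6], who used a second-order notion of convexity. Variants of the latter notion underlie the results of Gulati et al. [7], Agarwal et al. [8], and Kailey and Gupta [9]. Mixed higher-order pairs over cones were later treated under higher-order generalised convexity by Ahmad et al. [10] and Dubey et al. [11]. Husain and Ahmad [12] corrected inconsistencies in some earlier second-order strong duality theorems.

Our starting point is the strong duality theorem of Kailey and Gupta [9, Theorem 3]. Its kernel is a sum of two functions of separate blocks of variables. Besides non-singular Hessians, it requires a sign condition, a non-zero constraint vector and a definite matrix of third derivatives. For global optimality it also requires second-order $(F,\rho)$ convexity or pseudo-convexity. We show below that the third-derivative condition is incompatible with the conclusion whenever the Wolfe block is present. We also show that ordinary convexity and concavity do not give even weak duality for that pair. A second-order theory for general convex-concave kernels must therefore change the programmes.

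The change made here is suggested by the self-concordant functions of Nesterov and Nemirovskii [13, 14], from whose theory we take the logarithmic form of the correction. Nemirovski [15] extended self-concordance to convex-concave functions. Bach [16] and Sun and Tran-Dinh [17] studied wider classes defined by bounds on the third derivative, and Doikov and Nesterov [18] obtained global second-order lower bounds from Hölder continuity of the Hessian. Each of these classes is defined by a uniform constant. We replace the constant by a function, called a radius, which exists for every convex function of class $C^3$.

In this paper, we formulate a mixed pair that depends on two radii. It reduces to a first-order pair when they are zero and contains the pair of [9] when they are infinite. For every $C^3$ convex-concave kernel we obtain radii, positive wherever the partial Hessians are non-singular, for which the new pair satisfies the full conclusion of [9, Theorem 3]. The only hypothesis at the local solution is non-singularity of one partial Hessian. We then prove that the correction is necessary and sharp, and that in the Wolfe case it gives bounds with cubic error near a non-degenerate solution.

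## NOTATIONS AND PRELIMINARIES

The Euclidean norm is denoted by $|\cdot|$. Throughout this section $\psi$ is a convex function of class $C^3$ on an open convex set $U\subseteq R^n$. We write $\nabla^3\psi(u)[h]^3$ for its third derivative in the direction $h$, and put $\|h\|_u=(h^T\nabla^2\psi(u)h)^{1/2}$.

**Definition 1.** For a closed convex cone $C$ and a non-empty compact convex set $D$ in $R^n$, put
$$C^*=\{b: x^Tb\ge0\text{ for all }x\in C\},\qquad S(x|D)=\max_{w\in D}x^Tw .$$

We use $C^{**}=C$ and the following consequence of the subdifferential sum rule [19, Section 23]. A point $x\in C\cap U$ minimises $\psi+S(\cdot|D)$ on $C\cap U$ if and only if some $w\in D$ satisfies
$$x^Tw=S(x|D),\qquad \nabla\psi(x)+w\in C^*,\qquad x^T(\nabla\psi(x)+w)=0. \tag{1}$$

**Definition 2.** Let $r\in[0,\infty]$ and $\lambda\ge0$. Put $\Omega(r,0)=\Omega(\infty,\lambda)=0$ and
$$\Omega(r,\lambda)=-r^2\ln\Big(1-\frac\lambda r\Big)-r\lambda-\frac{\lambda^2}{2}=\sum_{k\ge3}\frac{\lambda^k}{k\,r^{k-2}}\qquad(0<\lambda<r<\infty). \tag{2}$$
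In all other cases $\Omega(r,\lambda)=+\infty$. Finally, put $\Phi(r,\lambda)=\frac12\lambda^2+\Omega(r,\lambda)$.

The function $\Phi$ is non-increasing in $r$. For $0<\lambda<r<\infty$ its partial derivatives satisfy
$$\Phi_\lambda=\frac{r\lambda}{r-\lambda},\qquad r\Phi_r+\lambda\Phi_\lambda=2\Phi. \tag{3}$$

**Definition 3.** A function $r:U\to[0,\infty)$ is a *radius* of $\psi$ if, for all $u,v\in U$ and $h\in R^n$,
$$r(u)\,\big|\nabla^3\psi(u)[h]^3\big|\le2\|h\|_u^3, \tag{A}$$
$$\big|\,r(v)\|v-u\|_v-r(u)\|v-u\|_u\big|\le(v-u)^T(\nabla\psi(v)-\nabla\psi(u)). \tag{B}$$
It is a *strict radius* if, in addition, (A) is strict whenever $\|h\|_u>0$.

If $r$ is a radius, then $\theta r$ is a strict radius for $0\le\theta<1$. Adding an affine function to $\psi$ does not change its radii.

On a segment $u+th$, $0\le t\le1$, in $U$ we use the notation
$$\varphi(t)=\psi(u+th),\qquad N(t)=\varphi''(t)^{1/2},\qquad \varrho(t)=r(u+th).$$
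A locally Lipschitz function $r\ge0$ satisfies (B) provided that, on every segment,
$$2N^2|\varrho'|+\varrho|\varphi'''|\le2N^3\quad\text{almost everywhere}. \tag{4}$$
Indeed, $\varrho N$ is continuous and vanishes where $N$ does. Where $N>0$, it is locally Lipschitz and (4) gives $|(\varrho N)'|\le\varphi''$ almost everywhere. If $N$ has no zero, (B) follows by integration over $[0,1]$. Otherwise we integrate from $0$ to the first zero and from the last zero to $1$.

### Existence of Radii

**Lemma 1.** Let $X\subseteq R^n$ and $Y\subseteq R^m$ be open and convex, and let $f\in C^3(X\times Y)$ be concave in $y$. There is a $C^1$ function $r:X\times Y\to[0,\infty)$, positive exactly where $\nabla_{yy}f$ is non-singular, such that $r(x,\cdot)$ is a strict radius of $-f(x,\cdot)$ for every $x\in X$.

**Proof.** Let $W$ be the open set on which $\nabla_{yy}f$ is negative definite, and write $\|h\|=(-h^T\nabla_{yy}f\,h)^{1/2}$. If $W$ is empty, take $r=0$. Otherwise write $W$ as a union of open balls $B_1,B_2,\dots$ with compact closures in $W$. Choose smooth functions $\chi_i\ge0$ that are positive exactly on $B_i$. By compactness, after multiplying $\chi_i$ by a small positive constant, we may assume that $\chi_i\le1$, $|\nabla\chi_i|\le1$ and
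$$\chi_i\,\big|\nabla_y^3f[h]^3\big|\le\|h\|^3,\qquad 2\,|h^T\nabla_y\chi_i|\le\|h\| \tag{5}$$
on $X\times Y$ for all $h$. Then $r=\sum_i2^{-i}\chi_i$ is of class $C^1$, is positive exactly on $W$, and also satisfies (5). These inequalities imply (4) and the strict form of (A). ∎

Radii can often be written down explicitly.

1. By (4), a constant is a radius as soon as it satisfies (A). This is the self-concordance inequality of [13].
2. The functions $e^t$, $t\ln t$ and $-\ln t$ have the radii $e^{t/2}$, $2\sqrt t$ and $1$ respectively, as substitution shows.
3. Let $\psi(u)=\sum_i\psi_i(c_i^Tu)$ be a finite sum, where $\psi_i''>0$ and $r_i$ is a radius of $\psi_i$. Then $\frac13\min_ir_i(c_i^Tu)$ is a strict radius of $\psi$. To see this, note that (A) and (B) make $r_i$ locally Lipschitz with $|r_i'|\le2(\psi_i'')^{1/2}$ almost everywhere. On a segment, $N^2=\sum_iN_i^2$ with $N_i=(\psi_i'')^{1/2}|c_i^Th|$. Hence $|\varrho'|\le\frac23N$ and $\varrho|\varphi'''|\le\frac23\sum_iN_i^3\le\frac23N^3$, which gives (4) and strict (A).

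There is also a canonical choice when $\nabla^2\psi$ is everywhere non-singular and $\psi$ is not quadratic. Condition (A) then bounds all radii at some point, and (B) bounds them at every other point. Their pointwise supremum again satisfies (A) and (B), so it is the largest radius of $\psi$.

### Two Inequalities

For a constant radius, the next lemma is the classical lower bound for self-concordant functions [14, Section 5.1]. Condition (B) allows a variable radius to be frozen at the base point without loss.

**Lemma 2.** If $r$ is a radius of $\psi$, then for all $u,x\in U$ and $q\in R^n$,
$$\psi(x)-\psi(u)+\Phi(r(u),\|q\|_u)\ge(x-u)^T\big(\nabla\psi(u)+\nabla^2\psi(u)q\big). \tag{6}$$

**Proof.** Put $h=x-u$, $r_0=r(u)$, $N_0=\|h\|_u$ and $\lambda=\|q\|_u$. The Schwarz inequality gives $h^T\nabla^2\psi(u)q\le\lambda N_0$. If $\lambda N_0=0$, then (6) follows from convexity, and if $\Phi=+\infty$ it is trivial. We may thus assume that $N_0>0$ and $0<\lambda<r_0$.

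Let $g(t)=\varphi'(t)-\varphi'(0)$ and $k=r_0N_0$. Condition (B) with $v=u+th$ gives $\varrho N\ge k-g$, and (A) gives $\varrho N|g''|\le2(g')^2$. As $g$ is non-decreasing, $I=\{t\in[0,1]:g(t)<k\}$ is an interval containing $0$. On $I$,
$$\Big(\frac1{k-g}\Big)''=\frac{(k-g)g''+2(g')^2}{(k-g)^3}\ge0 .$$
So $1/(k-g)$ lies above its tangent $1/k+tN_0^2/k^2$ at $0$, that is,
$$g(t)\ge\frac{r_0N_0^2\,t}{r_0+N_0t}.$$
The right-hand side is less than $k$, so this holds on $[0,1]\setminus I$ as well. Integration gives
$$\psi(x)-\psi(u)-h^T\nabla\psi(u)\ge r_0N_0-r_0^2\ln(1+N_0/r_0). \tag{7}$$
The concave function $\nu\mapsto(\lambda-r_0)\nu+r_0^2\ln(1+\nu/r_0)$ attains its maximum $\Phi(r_0,\lambda)$ at $\nu=r_0\lambda/(r_0-\lambda)$. Hence the right-hand side of (7) is at least $\lambda N_0-\Phi(r_0,\lambda)$, and (6) follows. ∎

**Lemma 3.** Let $r$ be a strict radius of $\psi$, let $\nabla^2\psi(u)$ be non-singular, and let $0<\|q\|_u<r(u)$. Put
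$$\xi=\nabla\psi(u)+\nabla^2\psi(u)q,\qquad u_t=u+tq,\qquad q_t=\nabla^2\psi(u_t)^{-1}(\xi-\nabla\psi(u_t)),$$
$$J(t)=\xi^Tu_t-\psi(u_t)+\Phi(r(u_t),\|q_t\|_{u_t}).$$
Then $J(t)<J(0)$ for all sufficiently small $t>0$.

**Proof.** Put $r_0=r(u)$, $\lambda=\|q\|_u$ and $\tau=\nabla^3\psi(u)[q]^3/(2\lambda^3)$. Strictness gives $1+r_0\tau>0$. Let $\lambda(t)=\|q_t\|_{u_t}$. Differentiating
$$\lambda(t)^2=(\xi-\nabla\psi(u_t))^T\nabla^2\psi(u_t)^{-1}(\xi-\nabla\psi(u_t))$$
at $0$ gives $2\lambda\lambda'(0)=-2\lambda^2-2\tau\lambda^3$, so that $\lambda'(0)=-\lambda(1+\tau\lambda)$. By (B), for small $t\ge0$,
$$r(u_t)\ge\sigma(t):=\frac{r_0\lambda-q^T(\nabla\psi(u_t)-\nabla\psi(u))}{\|q\|_{u_t}} .$$
Here $\sigma(0)=r_0$ and $\sigma'(0)=-\lambda(1+r_0\tau)$.

Let $\hat J$ be obtained from $J$ by replacing $r(u_t)$ with $\sigma(t)$. Then $J(t)\le\hat J(t)$ for small $t\ge0$, with equality at $0$. By (3),
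$$\hat J'(0)=\lambda^2-\lambda(1+\tau\lambda)\Phi_\lambda-\lambda(1+r_0\tau)\Phi_r=-\frac{2\lambda}{r_0}(1+r_0\tau)\,\Phi(r_0,\lambda)<0 .$$
This proves the lemma. ∎

## PROBLEM FORMULATION

Let $J_1,J_2$ partition $\{1,\dots,n\}$ and let $K_1,K_2$ partition $\{1,\dots,m\}$, empty parts being allowed. Superscripts on vectors label the corresponding blocks, as in $x=(x^1,x^2)$ and $y=(y^1,y^2)$. The first blocks are of Wolfe type and the second of Mond-Weir type. Let $C=C_1\times C_2\subseteq R^n$ and $Q=C_3\times C_4\subseteq R^m$ be products of closed convex cones in these blocks. Write
$$a=\nabla_yf(x,y)+\nabla_{yy}f(x,y)p-z,\qquad \lambda=|p^T\nabla_{yy}f(x,y)p|^{1/2},$$
$$b=\nabla_xf(u,v)+\nabla_{xx}f(u,v)q+w,\qquad \mu=|q^T\nabla_{xx}f(u,v)q|^{1/2}.$$

**Primal Problem (RP)**

Minimise $L(x,y,z,p)=L_0(x,y,z,p)+\Omega(r(x,y),\lambda)$, where
$$L_0=f(x,y)+S(x|D)-y^Tz-(y^1)^Ta^1-\tfrac12p^T\nabla_{yy}f(x,y)p,$$
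subject to
$$-a\in Q^*, \tag{8}$$
$$(y^2)^Ta^2\ge0, \tag{9}$$
$$\lambda=0\ \text{ or }\ \lambda<r(x,y), \tag{10}$$
$$z\in E,\quad x\in C\cap X,\quad y\in Y. \tag{11}$$

**Dual Problem (RD)**

Maximise $M(u,v,w,q)=M_0(u,v,w,q)-\Omega(s(u,v),\mu)$, where
$$M_0=f(u,v)-S(v|E)+u^Tw-(u^1)^Tb^1-\tfrac12q^T\nabla_{xx}f(u,v)q,$$
subject to
$$b\in C^*, \tag{12}$$
$$(u^2)^Tb^2\le0, \tag{13}$$
$$\mu=0\ \text{ or }\ \mu<s(u,v), \tag{14}$$
$$w\in D,\quad v\in Q\cap Y,\quad u\in X, \tag{15}$$
where

1. $X\subseteq R^n$ and $Y\subseteq R^m$ are open convex sets and $f:X\times Y\to R$ is of class $C^3$,
2. $D\subset R^n$ and $E\subset R^m$ are non-empty compact convex sets,
3. $r,s:X\times Y\to[0,\infty]$ are given functions, and
4. $p\in R^m$ and $q\in R^n$.

Neither $f$ nor the sets $D,E$ need split according to the blocks. We call the pair *uncorrected* when $r=s\equiv\infty$, and we call $f$ *convex-concave* when it is convex in $x$ and concave in $y$. We also put
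$$\Lambda(x,v)=f(x,v)+S(x|D)-S(v|E),\qquad (x,v)\in(C\cap X)\times(Q\cap Y).$$
Saddle points of $\Lambda$ are understood on this set, with minimisation in $x$ and maximisation in $v$.

## RESULTS AND DISCUSSION

We first establish the duality relations between RP and RD, and then examine the correction. Wherever $\nabla_{yy}f$ is negative semi-definite, the primal objective can be written as
$$L=S(x|D)+(y^2)^Ta^2+\big[f(x,y)-y^T(a+z)+\Phi(r(x,y),\lambda)\big]. \tag{16}$$

**Theorem 1 (Weak duality)**

Let $f$ be convex-concave. Suppose that

*(i)* $r(x,\cdot)$ is a radius of $-f(x,\cdot)$ for each $x\in X$, and

*(ii)* $s(\cdot,v)$ is a radius of $f(\cdot,v)$ for each $v\in Y$.

Then every feasible point $(x,y,z,p)$ of RP and every feasible point $(u,v,w,q)$ of RD satisfy
$$L(x,y,z,p)\ge\sup_{v'\in Q\cap Y}\Lambda(x,v'),\qquad M(u,v,w,q)\le\inf_{x'\in C\cap X}\Lambda(x',v). \tag{17}$$
In particular, $L(x,y,z,p)\ge\Lambda(x,v)\ge M(u,v,w,q)$.

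**Proof.** Let $v'\in Q\cap Y$. Lemma 2, applied to $-f(x,\cdot)$ at $y$ with the vector $p$, gives
$$f(x,y)-y^T(a+z)+\Phi(r(x,y),\lambda)\ge f(x,v')-v'^Ta-v'^Tz .$$
By (8) and (11), the right-hand side is at least $f(x,v')-S(v'|E)$. Now (9) and (16) give $L\ge\Lambda(x,v')$.

Let $x'\in C\cap X$. Lemma 2 for $f(\cdot,v)$ at $u$, together with (12), (13) and (15), gives
$$\begin{aligned}M&=-S(v|E)+(u^2)^Tb^2+\big[f(u,v)-u^T(b-w)-\Phi(s(u,v),\mu)\big]\\&\le-S(v|E)+f(x',v)-x'^Tb+x'^Tw\le\Lambda(x',v).\end{aligned}$$
This proves (17). ∎

**Theorem 2 (Strong duality)**

Let $(\bar x,\bar y,\bar z,\bar p)$ be a local optimal solution of RP. Suppose that

*(i)* $H=\nabla_{yy}f(\bar x,\bar y)$ is non-singular, and

*(ii)* on some open convex neighbourhood of $\bar y$, the function $-f(\bar x,\cdot)$ is convex and has $r(\bar x,\cdot)$ as a strict radius.

Then $\bar p=0$, and there is $\bar w$ such that $(\bar x,\bar y,\bar w,0)$ is feasible for RD and
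$$L(\bar x,\bar y,\bar z,0)=\Lambda(\bar x,\bar y)=M(\bar x,\bar y,\bar w,0).$$
If weak duality holds, in particular under the assumptions of Theorem 1, both points are globally optimal.

**Proof.** The hypotheses make $H$ negative definite. Let $\bar a$ be the value of $a$ at the given solution.

*Step 1: $\bar p=0$.* Suppose that $\bar p\ne0$. By (10), $0<\lambda<r(\bar x,\bar y)<\infty$ at the solution. Keep $\bar x,\bar y,\bar z$ fixed and replace $\bar p$ by $\bar p+tH^{-1}(0,\bar a^2)$. Then $a$ becomes $(\bar a^1,(1+t)\bar a^2)$, so the point remains feasible for small $t$ of either sign. The objective changes only through $\Phi(r(\bar x,\bar y),\lambda)$. The derivative of $\lambda^2$ at $t=0$ is $-2(\bar p^2)^T\bar a^2$, and $\Phi_\lambda>0$. Hence
$$(\bar p^2)^T\bar a^2=0. \tag{18}$$

Now apply Lemma 3 with $\psi=-f(\bar x,\cdot)$, $u=\bar y$ and $q=\bar p$, so that $\xi=-(\bar a+\bar z)$. At the points $(\bar x,\bar y+t\bar p,\bar z,q_t)$ we have $a=\bar a$, and (18) shows that $(y^2)^Ta^2$ is constant. By (16), the objective there equals $J(t)$ plus a constant. For small $t>0$ we have $J(t)<J(0)<\infty$, which also gives (10). These points are therefore feasible, tend to the given solution as $t\to0$, and have smaller objective values. This contradiction proves that $\bar p=0$.

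*Step 2: a variational inequality.* Let $Z=C\times E\times(-Q^*)$ and $\bar\zeta=(\bar x,\bar z,\bar a)$. We claim that every $(x,z,a)\in Z$ satisfies
$$(x-\bar x)^T\nabla_xf(\bar x,\bar y)+S(x|D)-S(\bar x|D)-\bar y^T(z-\bar z)-\bar y^T(a-\bar a)\ge0. \tag{19}$$

By the implicit function theorem, the equation $\nabla_yf(x,y)=\eta$ has a $C^1$ solution $y(x,\eta)$ near $(\bar x,\bar a+\bar z)$, taking the value $\bar y$ there. The function
$$G(x,\eta)=f(x,y(x,\eta))-\eta^Ty(x,\eta)$$
satisfies $\nabla_xG=\nabla_xf$ and $\nabla_\eta G=-y$. For $\zeta=(x,z,a)$ near $\bar\zeta$, put
$$c(\zeta)=y^2(x,a+z)^Ta^2,\qquad \ell(\zeta)=G(x,a+z)+S(x|D)+c(\zeta).$$
If $\zeta\in Z$ and $c(\zeta)\ge0$, then $(x,y(x,a+z),z,0)$ is feasible for RP with value $\ell(\zeta)$. Thus $\bar\zeta$ is a local minimiser of $\ell$ on $\{\zeta\in Z:c(\zeta)\ge0\}$.

For a vector $e=(0,d)$, consider $\zeta(t)=(\bar x,\bar z,\bar a+te)$. Let $y(t)$ and $H(t)$ be the corresponding values of $y$ and $\nabla_{yy}f$. Since $y'(t)=H(t)^{-1}e$, we have along this line
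$$\frac{d\ell}{dt}=(0,\bar a^2+td)^TH(t)^{-1}e,\qquad \frac{dc}{dt}=y(t)^Te+\frac{d\ell}{dt}. \tag{20}$$

*Case (a): $\bar a^2\ne0$.* Take $d=\bar a^2$. Then $\zeta(t)\in Z$ for small $|t|$, and $d\ell/dt=e^TH^{-1}e\ne0$ at $t=0$. Local minimality therefore forces $c(\bar\zeta)=0$, that is, $\bar y^Te=0$. By (20), $dc/dt\ne0$ at $t=0$.

Given $\zeta=(x,z,a)\in Z$, put $(x_t,z_t,a_t)=\bar\zeta+t(\zeta-\bar\zeta)$. The implicit function theorem gives a $C^1$ function $\theta$ with $\theta(0)=1$ such that $c$ vanishes on the curve
$$t\mapsto\big(x_t,\ z_t,\ (a_t^1,\theta(t)a_t^2)\big).$$
For small $t\ge0$ this curve lies in $Z$, so the right derivative of $\ell$ along it at $0$ is non-negative. The contribution of $\theta$ to this derivative is $-\theta'(0)\bar y^Te=0$. The contribution of the support function is at most $S(x|D)-S(\bar x|D)$, by convexity. This gives (19).

*Case (b): $\bar a^2=0$, which includes $K_2=\varnothing$.* If $\zeta\in Z$ has $a^2=0$, then $c$ vanishes on the segment from $\bar\zeta$ towards $\zeta$. Differentiation along this segment gives (19) for such $\zeta$.

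Next, $\bar y^2\in C_4$. Otherwise there is $d\in-C_4^*$ with $d^T\bar y^2>0$. For small $t>0$ we then have $\zeta(t)\in Z$ and $c(\zeta(t))=t\,d^Ty^2(t)>0$, while (20) gives $d\ell/dt=t\,e^TH(t)^{-1}e<0$. This contradicts local minimality.

For a general $\zeta\in Z$, the left-hand side of (19) is its value with $a^2$ replaced by $0$, plus the term $-(\bar y^2)^Ta^2\ge0$. Hence (19) holds in this case too.

*Step 3: the dual point.* Varying only $a$ in (19) gives $\bar y\in Q^{**}=Q$ and $\bar y^T\bar a=0$. Varying only $z$ gives $\bar y^T\bar z=S(\bar y|E)$. Varying only $x$ shows that $\bar x$ minimises $x^T\nabla_xf(\bar x,\bar y)+S(x|D)$ on $C$. By (1), there is $\bar w\in D$ such that
$$\bar x^T\bar w=S(\bar x|D),\qquad \bar b:=\nabla_xf(\bar x,\bar y)+\bar w\in C^*,\qquad \bar x^T\bar b=0.$$
Since the cones are products, $(\bar y^i)^T\bar a^i\le0\le(\bar x^i)^T\bar b^i$ for $i=1,2$. As $\bar y^T\bar a=\bar x^T\bar b=0$, all four products vanish. Thus $(\bar x,\bar y,\bar w,0)$ satisfies (12)-(15), and both objectives equal $\Lambda(\bar x,\bar y)$. Under weak duality, feasible points with equal values are globally optimal. ∎

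**Theorem 3 (Converse duality)**

Let $(\bar u,\bar v,\bar w,\bar q)$ be a local optimal solution of RD. Suppose that

*(i)* $\nabla_{xx}f(\bar u,\bar v)$ is non-singular, and

*(ii)* on some open convex neighbourhood of $\bar u$, the function $f(\cdot,\bar v)$ is convex and has $s(\cdot,\bar v)$ as a strict radius.

Then $\bar q=0$, and there is $\bar z$ such that $(\bar u,\bar v,\bar z,0)$ is feasible for RP and both objectives equal $\Lambda(\bar u,\bar v)$. If weak duality holds, both points are globally optimal.

**Proof.** Form RP for the kernel $\tilde f(v,u)=-f(u,v)$ and the function $\tilde r(v,u)=s(u,v)$, interchanging $(X,C,D)$ with $(Y,Q,E)$. At $(v,u,w,q)$ its vector $a$ is $-b$, its constraints are (12)-(15), and its objective is $-M$. Its dual is likewise the original RP with objective $-L$. The assertion is Theorem 2 for this pair. ∎

Combining these theorems with Lemma 1 gives our main result.

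**Theorem 4 (Duality for convex-concave kernels)**

Let $f$ be any convex-concave function of class $C^3$. There are finite $C^1$ functions $r,s\ge0$, positive exactly where $\nabla_{yy}f$ and $\nabla_{xx}f$ respectively are non-singular, such that the following hold for all partitions, all cones and all $D,E$.

*(a)* Weak duality holds between RP and RD.

*(b)* Every local solution $(\bar x,\bar y,\bar z,\bar p)$ of RP at which $\nabla_{yy}f$ is non-singular is global and has $\bar p=0$. Moreover, RD has a global solution $(\bar x,\bar y,\bar w,0)$ with the same value, and $(\bar x,\bar y)$ is a saddle point of $\Lambda$.

*(c)* The symmetric statement holds for every local solution of RD at which $\nabla_{xx}f$ is non-singular.

*(d)* Every saddle point of $\Lambda$ extends to global solutions of RP and RD with $p=0$, $q=0$ and equal values.

Statements (a)-(d) hold for any $r,s$ whose sections in Theorem 1 are strict radii.

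**Proof.** Lemma 1, applied to $f$ and to $\tilde f$, provides $r$ and $s$. Statements (a)-(c) follow from Theorems 1-3, the saddle point property being a consequence of (17). At a saddle point $(\bar x,\bar y)$, apply (1) to $f(\cdot,\bar y)$ and to $-f(\bar x,\cdot)$. This gives $\bar w$ and $\bar z$ satisfying all the relations in Step 3 above. Hence $(\bar x,\bar y,\bar z,0)$ and $(\bar x,\bar y,\bar w,0)$ are feasible with the common value $\Lambda(\bar x,\bar y)$, and (a) gives (d). ∎

The remaining results rest on an expansion of the uncorrected objective, which needs no convexity.

**Lemma 4.** Let $\nabla_{yy}f(x,v)$ be non-singular. For small $h$, put
$$y=v+h,\qquad p=\nabla_{yy}f(x,y)^{-1}\big(\nabla_yf(x,v)-\nabla_yf(x,y)\big).$$
Then $a$ has the same value at $(x,y,z,p)$ and at $(x,v,z,0)$. Moreover, $p=-h+O(|h|^2)$ and
$$L_0(x,y,z,p)-L_0(x,v,z,0)=(h^2)^Ta^2+\tfrac16\nabla_y^3f(x,v)[h]^3+o(|h|^3), \tag{21}$$
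locally uniformly in $(x,v)$.

**Proof.** At both points $a+z=\nabla_yf(x,v)$. Let $H=\nabla_{yy}f(x,v)$, and let $T_h$ be the derivative of $\nabla_{yy}f(x,\cdot)$ at $v$ in the direction $h$. Then
$$\nabla_yf(x,y)-\nabla_yf(x,v)=Hh+\tfrac12T_hh+o(|h|^2),$$
$$\nabla_{yy}f(x,y)^{-1}=H^{-1}-H^{-1}T_hH^{-1}+o(|h|).$$
These give the estimate for $p$. They also give $p^T\nabla_{yy}f(x,y)p=h^THh+o(|h|^3)$, because the two cubic terms cancel. The left-hand side of (21) equals
$$(h^2)^Ta^2+f(x,y)-f(x,v)-h^T\nabla_yf(x,v)-\tfrac12p^T\nabla_{yy}f(x,y)p,$$
so (21) follows from Taylor's formula. The remainders are locally uniform because $f\in C^3$. ∎

**Theorem 5 (Necessity and sharpness of the correction)**

*(a)* Let $(\bar x,\bar y,\bar z,0)$ be a local solution of the uncorrected RP, with $\nabla_{yy}f(\bar x,\bar y)$ non-singular. Then $\nabla_y^3f(\bar x,\bar y)[h]^3=0$ whenever $(h^2)^T\bar a^2=0$.

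*(b)* Let $f$ be convex-concave with both partial Hessians non-singular everywhere, and let $r,s:X\times Y\to(0,\infty]$ be continuous. Suppose that weak duality holds for $C=R^n$, $Q=R^m$ and all one-point sets $D,E$. Then, at every point and for all $h$,
$$\big|\nabla_y^3f[h]^3\big|\le\frac2r\,\big|h^T\nabla_{yy}f\,h\big|^{3/2},$$
and the analogous inequality holds in $x$ with $s$. In particular, if the pair is uncorrected, $f$ is quadratic in each of $x$ and $y$ separately.

*(c)* Replace $\Omega$ in RP by a function $\tilde\Omega$ with values in $R\cup\{+\infty\}$, and replace (10) by the condition that $\tilde\Omega(r(x,y),\lambda)$ be finite. If weak duality still holds under the assumptions of Theorem 1, then $\tilde\Omega(r,\lambda)\ge\Omega(r,\lambda)$ for all $0<r<\infty$ and $\lambda\ge0$.

*(d)* Theorem 1 becomes false if the right-hand side of (B) is multiplied by any constant $\kappa>1$.

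**Proof.** (a) Apply Lemma 4 at $(\bar x,\bar y)$ with the increment $th$. The resulting points are feasible for small $t$ of either sign. By (21), the objective changes by $\frac16t^3\nabla_y^3f(\bar x,\bar y)[h]^3+o(|t|^3)$, so the coefficient of $t^3$ must vanish.

(b) Fix $(x,v)$ and take $E=\{\nabla_yf(x,v)\}$ and $D=\{-\nabla_xf(x,v)\}$. With $p=0$ and $q=0$, the point $(x,v)$ is feasible for both programmes, with $a=0$, $b=0$ and equal values. It is therefore optimal. The points of Lemma 4 are feasible for small $h$, so (2) and (21) give
$$0\le\tfrac16\nabla_y^3f(x,v)[h]^3+\frac{|h^T\nabla_{yy}f(x,v)h|^{3/2}}{3r(x,v)}+o(|h|^3).$$
Replace $h$ by $\pm th$, divide by $t^3$ and let $t\downarrow0$. The inequality in $x$ follows by symmetry.

(c) Take $n=m=1$, $X=C=Q=R$, $Y=(0,\infty)$, $D=\{0\}$ and $s\equiv1$. Let
$$f(x,y)=\tfrac12|x|^2+r^2\ln y,\qquad E=\{z\},\qquad z=r^2-r\lambda .$$
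The constant $r$ is a radius of $-f(x,\cdot)$. If $\tilde\Omega(r,\lambda)$ is finite, then $(0,1,z,\lambda/r)$ is primal feasible with value $-z+\frac12\lambda^2+\tilde\Omega(r,\lambda)$. For each $v>0$, the point $(0,v,0,0)$ is dual feasible with value $r^2\ln v-zv$. Hence
$$\tfrac12\lambda^2+\tilde\Omega(r,\lambda)\ge\sup_{v>0}\big[r^2\ln v-z(v-1)\big]=\Phi(r,\lambda).$$
The supremum is attained at $v=r^2/z$ if $\lambda<r$, and is $+\infty$ otherwise.

(d) We may assume that $\kappa<2$. Take $X=Y=C=Q=R$, $D=\{0\}$, $s\equiv1$, $f=\frac12|x|^2-e^y$ and $r=\kappa e^{y/2}$. Then (A) and the relaxed form of (B) hold. Choose $p\in(-\kappa,-1)$ and $E=\{z\}$ with $z=-1-p>0$. The point $(0,0,z,p)$ is primal feasible. The dual feasible points $(0,v,0,0)$ have values $-e^v-zv$, which tend to $+\infty$ as $v\to-\infty$. ∎

**Remark 1.** Hypothesis (iv) of [9, Theorem 3] asks that one of the matrices $\partial(\nabla_{y^1y^1}f)/\partial y_i^1$ be definite at the local solution. The other hypotheses there make $\nabla_{yy}f$ non-singular, and the conclusion includes $\bar p=0$ in our notation. Theorem 5(a) with $h=(h^1,0)$ shows that all these matrices then vanish. Thus, for $C^3$ kernels and $K_1\ne\varnothing$, the hypotheses and the conclusion of that theorem cannot hold together. By Theorem 4(d), the corrected pair has no such obstruction.

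**Remark 2.** Non-singularity cannot simply be deleted from Theorem 2. Take $n=m=1$, $J_1=K_1=\varnothing$, $X=Y=R$, $C=Q=R_+$, $D=E=\{0\}$, $r=s\equiv1$ and $f=x+y(x-1)$. Feasibility near $(x,y)=(1,1)$ forces $x=1$, so this point gives a local solution with value $1$. However, $(0,0)$ is feasible with value $0$.

Strictness of the radius is needed for $\bar p=0$. In the example used for Theorem 5(c), with $0<\lambda<r$, the point $(0,1,z,\lambda/r)$ is optimal for RP.

The next theorem shows that a positive radius retains the benefit of the second-order variable. With $r=0$, $Q=R^m$ and $E=\{z\}$, a pair $(x,y)$ gives a primal bound only if it solves the non-linear system $\nabla_yf(x,y)=z$ exactly. With $r>0$, every pair near a non-degenerate solution gives a bound.

**Theorem 6 (Accuracy of the bound)**

Let the assumptions of Theorem 1 hold, and let $K_2=\varnothing$. Let $(\bar x,\bar y)$ be a saddle point of $\Lambda$ at which $\nabla_{yy}f$ is non-singular and near which $r$ has a positive lower bound. Then there is a constant $\gamma$ with the following property. For every $(x,y)$ sufficiently close to $(\bar x,\bar y)$ with $x\in C$, there are $z,p$ such that $(x,y,z,p)$ is feasible for RP and
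$$0\le L(x,y,z,p)-\max_{v\in Q\cap Y}\Lambda(x,v)\le\gamma\,(|x-\bar x|+|y-\bar y|)^3 .$$

**Proof.** Choose $\delta>0$ and a closed ball $B\subset Y$ centred at $\bar y$ such that $-\nabla_{yy}f(x,\cdot)-\delta I$ is positive semi-definite on $B$ for all $x$ near $\bar x$. Let $v$ maximise $\Lambda(x,\cdot)$ on $Q\cap B$. The optimality of $v$ and of $\bar y$ gives
$$(\bar y-v)^T\nabla_yf(x,v)\le S(\bar y|E)-S(v|E),\qquad (v-\bar y)^T\nabla_yf(\bar x,\bar y)\le S(v|E)-S(\bar y|E).$$
Adding these inequalities and using the choice of $\delta$, we obtain
$$\delta|v-\bar y|^2\le(v-\bar y)^T\big(\nabla_yf(x,\bar y)-\nabla_yf(x,v)\big)\le(v-\bar y)^T\big(\nabla_yf(x,\bar y)-\nabla_yf(\bar x,\bar y)\big).$$
Hence $|v-\bar y|=O(|x-\bar x|)$. For $x$ near $\bar x$, the point $v$ is therefore interior to $B$, and by concavity it maximises $\Lambda(x,\cdot)$ on $Q\cap Y$.

By (1), there is $z$ such that $(x,v,z,0)$ is feasible with value $\Lambda(x,v)$. Apply Lemma 4 with $h=y-v$. Since $\lambda=O(|h|)$ and $r$ is bounded below, (10) holds and $\Omega=O(|h|^3)$. The upper estimate now follows from (21), and the lower one from (17). ∎

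**Example.** Let $X=Y=R^2$, let each block be one-dimensional with cone $R_+$, and let $D=E$ be the unit disc. Take any $2\times2$ matrix $A$, the vectors $c_1=(1,0)$, $c_2=(0,1)$, $c_3=(1,1)$, and
$$f(x,y)=\psi(x)-\psi(y)+x^TAy,\qquad \psi(y)=\sum_{i=1}^3\big(e^{c_i^Ty}-c_i^Ty\big).$$
This kernel couples the blocks, and both partial Hessians are definite everywhere. The origin is a saddle point of $\Lambda$ and is feasible for both programmes with value $0$. Since $\nabla_y^3f(0,0)[c_1]^3=-2$, formula (21) gives feasible points of the uncorrected primal with negative values. Weak duality thus fails for the uncorrected pair. With
$$r=\tfrac13\min_ie^{c_i^Ty/2},\qquad s=\tfrac13\min_ie^{c_i^Tx/2},$$
Theorem 4 shows that every local solution of either corrected programme is global and has value $0$.

**Special Cases**

1. Let $r=s\equiv\infty$, $X=R^n$ and $Y=R^m$, and let $f$ be the sum of a function of $(x^1,y^1)$ and a function of $(x^2,y^2)$. For positive semi-definite matrices $D_1,D_2$, take $D=\{(D_1w^1,D_2w^2):(w^i)^TD_iw^i\le1,\ i=1,2\}$, and define $E$ in the same way. Then RP and RD are the programmes SMP and SMD of [9]. Any other choice of $r,s$ can only shrink the feasible sets, and gives $L\ge L_0$ and $M\le M_0$. The weak duality theorems of [9] can therefore also supply the last assertion of Theorems 2 and 3.

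2. Let $f$ be convex-concave and $r=s\equiv0$. Then (10) and (14) force $\nabla_{yy}f\,p=0$ and $\nabla_{xx}f\,q=0$, and we obtain a first-order mixed pair of the type studied in [4].

3. Suppose that $f(\cdot,y)$ and $-f(x,\cdot)$ are convex and all satisfy $|\nabla^3\psi(u)[h]^3|\le2\kappa\|h\|_u^3$ with one constant $\kappa>0$. Then statements (a)-(d) of Theorem 4 hold for any constants $r,s\in(0,1/\kappa)$.

4. Let $r$ be a radius of $\psi$ with $r(u)>0$. By (7) and the inequality $\ln(1+t)\le t-t^2/2+t^3/3$, the function $\psi$ is second-order $(F,\rho)$ convex at $u$ in the sense of [9], with
$$F(x,u;b)=(x-u)^Tb,\qquad d^2(x,u)=\|x-u\|_u^3,\qquad \rho=-\frac1{3r(u)} .$$
The present results thus concern negative moduli in both variables, which the sign conditions of [9] exclude. For the uncorrected objectives, Theorem 1 gives the estimate $L_0-M_0\ge-\Omega(r,\lambda)-\Omega(s,\mu)$.

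## CONCLUSIONS

After a correction of cubic order, second-order mixed symmetric duality over cones applies to every convex-concave kernel of class $C^3$. Weak duality then needs no further assumption. Strong and converse duality hold at every local solution with a non-singular partial Hessian, without separability, second-order convexity, or the sign, non-vanishing and definite third-derivative conditions of [9]. These conclusions are false in general for the uncorrected programmes, and the function $\Omega$ cannot be decreased at any finite positive radius. Local solutions with a singular Hessian are not covered, and the efficient computation of the largest radius of a given kernel remains to be studied.
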